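\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{notn}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}

\title{A Short Proof of the $\sigma^6$ Lower Bound for Noisy Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the theorem of Lo and Khoo that order $\sigma^6$ samples are needed to recover a piecewise linear curve under Gaussian noise of covariance $\sigma^2I$. We find a competing curve among the affine images of the true one by evaluating one derivative in two directions. We then bound the $\chi^2$ divergence by differentiating a scalar function twice. The argument uses no moment beyond the second and no genericity assumption, and it gives the explicit threshold $\sigma^6/(8\Delta)$ at squared distance $\Delta$. We also give a short proof, without numerical verification, that the third moment locally determines almost every curve with $d\geq4$ segments in $\R^d$.
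\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation and Related Work}
Estimating a manifold from data with additive Gaussian noise is very hard in general: the minimax risk in Hausdorff distance decays no faster than logarithmically in the sample size \cite{GPVW}. Finite dimensional families behave better, and there one asks how the required sample size grows with the noise level $\sigma$. In \cite{LK}, Lo and Khoo study this question for piecewise linear curves. Their main theorem, in \cite[\S3]{LK}, says that order $\sigma^6/\Delta$ samples are needed to distinguish a curve from a suitable competitor at squared distance $\Delta$. Our purpose is to simplify its proof.

Bounds of this kind are familiar from multireference alignment \cite{BNR,PWBRS} and Gaussian mixtures \cite{WY}. In those works, the divergence between two noisy distributions is bounded by a series in the differences of their moments. In \cite{CN}, the authors obtain large noise asymptotics by subtracting a finite Taylor polynomial from the likelihood ratio, with remainder estimates that depend on the dimension. More recently, the authors of \cite{BBE} relate sample complexity in general latent variable models to the first order at which the parameter is identifiable. Their constants depend on the model, and that order must be determined separately. For curves, the only earlier proof we know is that of \cite{LK}.

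We keep the plan of \cite{LK}, which follows \cite{PWBRS}: move along a level set of the first two moments, bound a $\chi^2$ divergence, and apply Le Cam's two point method \cite{Tsy}. We also keep two standard devices used there, a lower bound on the density by Jensen's inequality and the formula for the inner product of two Gaussian likelihood ratios (see also \cite{BNR,IS}). The two substantial steps are replaced as follows.
\begin{enumerate}
\item To match moments, \cite[Appendix B]{LK} adds variables for the segment lengths and studies the block Jacobian of a polynomial system, for almost every curve. We vary a single matrix acting on the whole curve. Surjectivity of the derivative then follows, for every curve, from the inequality $|x^TQx|\leq x^T|Q|x$.
\item To bound the divergence, \cite[Appendix C]{LK} sums over moment tensors of all orders, using a separate inequality for differences of tensor powers. We view the quantity to be bounded as a mixed second difference of $e^z-1-z-z^2/2$ and apply the chain rule.
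\end{enumerate}
The first step works because changing the arclength weights can cancel at most half of the direct effect of the matrix. This is similar in spirit to the contraction argument for Lewis weights in \cite{CP}.

We also reprove the companion result that the third moment is locally injective. The reduction to one example by analyticity is taken from \cite{LK}. Our example is a staircase through the origin, for which the equations can be solved one vertex at a time. Staircases also serve as normal forms in the recovery of paths from signature tensors \cite{PSS}.

\subsection{Problem Formulation}
For a curve $C:[0,1]\to\R^d$, let $P_{C,\sigma}$ be the law of
\begin{equation}
y=C(\tau)+\sigma\xi,
\end{equation}
where $\tau\sim U[0,1]$ and $\xi\sim\mathcal N(0,I_d)$ are independent. Given two curves $C$ and $\Gamma$, a fair coin selects one of them, and we observe $N$ independent samples from the corresponding law. A \emph{test} is a possibly randomized rule for guessing which curve was selected. For a given $C$, we seek a nearby $\Gamma$ against which every test errs with probability at least $1/4$.

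\subsection{Paper Outline}
In \S\ref{sec:curves}, we differentiate the covariance of a curve under linear maps. In \S\ref{sec:lower}, we deduce the main theorem from two propositions, which are proved in Appendices \ref{app:match} and \ref{app:chi}. These parts form the whole proof of the lower bound. In \S\ref{sec:local} and Appendix \ref{app:witness}, we treat local recovery from the third moment. No result of \cite{LK} is used.

\subsection{Notation}
Norms and inner products are Euclidean for vectors and Frobenius for matrices and tensors. For a symmetric matrix $Q$, we obtain $|Q|$ and $\sgn Q$ by replacing each eigenvalue with its absolute value and its sign, respectively. For probability measures $P'\ll P$, we write $\chi^2(P'\|P)=\int(dP'/dP-1)^2\,dP$.

\section{Piecewise Linear Curves and their Linear Images}
\label{sec:curves}
A \emph{piecewise linear (PWL) curve} joins vertices $c_0,\dots,c_M\in\R^d$, with $c_i\neq c_{i-1}$, by straight segments. It is always parametrized on $[0,1]$ at constant speed, and it is \emph{open} if $c_0\neq c_M$. Its moments are
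\[
m_k(C)=\int_0^1C(t)^{\otimes k}\,dt,
\]
and it is \emph{mean zero} if $m_1(C)=0$. In \cite{LK}, the vectors $c_i-c_{i-1}$ are also assumed to be linearly independent. Our lower bound does not need this.

For an invertible matrix $A$, let $C_A$ be the PWL curve with vertices $Ac_i-b_A$, where the vector $b_A$ is chosen to make $C_A$ mean zero.

\begin{lem}[Derivative of the Covariance]
\label{lem:derivative}
Let $C$ be a mean zero PWL curve, let $X=C(\tau)$, and let $u$ be the unit tangent of $C$ at time $\tau$. The map $F(A)=m_2(C_A)$ is smooth, and for every matrix $B$ and symmetric matrix $Q$,
\begin{equation}
\label{eqn:derivative}
\inner{Q}{DF(I)B}=2\,\E[X^TQBX]+\Cov(X^TQX,\;u^TBu).
\end{equation}
\end{lem}
\begin{proof}
The matrix $A$ stretches a segment of direction $u$ by the factor $\|Au\|$. Hence, with $w_A=\|Au\|/\E\|Au\|$,
\[
b_A=\E[w_AAX],\qquad F(A)=\E[w_AAXX^TA^T]-b_Ab_A^T.
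\]
These are smooth in $A$, since $u$ takes finitely many values. We have $w_I=1$, and the derivative of $w_A$ at $I$ in the direction $B$ is $u^TBu-\E[u^TBu]$. The term $b_Ab_A^T$ has derivative zero because $b_I=0$. The product rule gives (\ref{eqn:derivative}).
\end{proof}

\section{The Sample Complexity Lower Bound}
\label{sec:lower}
We measure distance as in \cite{LK}.

\begin{notn}
For open curves $C$ and $\Gamma$, put
\[
\rho(C,\Gamma)=\int_0^1\|C(t)-\Gamma(t)\|^2\,dt.
\]
We call $\Gamma$ \emph{correctly oriented} if reversing its direction does not decrease this integral.
\end{notn}

The first ingredient is a deformation that preserves the first two moments. It is found in Appendix \ref{app:match} by taking $B=I$ and $B=\sgn Q$ in (\ref{eqn:derivative}).

\begin{prop}
\label{prop:match}
Let $C$ be a mean zero PWL curve that is not contained in a line. There are curves $\Gamma_s=C_{A_s}$, $0\leq s\leq1$, continuous in $s$ for the uniform norm, such that $\Gamma_0=C$, $\Gamma_s\neq C$ for $s>0$, and $m_2(\Gamma_s)=m_2(C)$ for all $s$.
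\end{prop}

The second ingredient, proved in Appendix \ref{app:chi}, says that noise hides such a deformation.

\begin{prop}
\label{prop:chi}
Let $C$ and $\Gamma$ be mean zero curves in the unit ball with $m_2(C)=m_2(\Gamma)$. For $\sigma\geq1$,
\[
\chi^2(P_{\Gamma,\sigma}\|P_{C,\sigma})\leq5\sigma^{-6}\rho(C,\Gamma).
\]
\end{prop}

Together they give the main theorem of \cite{LK}, with an explicit constant.

\begin{thm}
\label{thm:main}
Let $C$ be an open, mean zero PWL curve that is not contained in a line, with $\|C(t)\|<1$ for all $t$. There is $\Delta_0>0$, depending only on $C$, such that for every $\Delta\in(0,\Delta_0]$ some correctly oriented, mean zero PWL curve $\Gamma=C_A$ has the following properties.
\begin{enumerate}
\item We have $\rho(C,\Gamma)=\Delta$ and $m_2(\Gamma)=m_2(C)$. Moreover, $\|\Gamma(t)\|<1$ and $\|C(t)-\Gamma(t)\|\leq1/3$ for all $t$.
\item If $\sigma\geq1$ and $N\leq\sigma^6/(8\Delta)$, then every test between $C$ and $\Gamma$ from $N$ samples errs with probability at least $1/4$.
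\end{enumerate}
\end{thm}
\begin{proof}
Take $\Gamma_s$ from Proposition \ref{prop:match}. At $s=0$, the two norm bounds hold strictly, and so does the orientation inequality because $C$ is open. All three therefore hold on an interval $[0,s_0]$ with $s_0>0$. Put $\Delta_0=\rho(C,\Gamma_{s_0})>0$. The intermediate value theorem gives $\Gamma=\Gamma_s$ satisfying (1).

For (2), let $R=dP_{\Gamma,\sigma}^{\otimes N}/dP_{C,\sigma}^{\otimes N}$, and take expectations under $P_{C,\sigma}^{\otimes N}$. Then $\E R=1$. By independence and Proposition \ref{prop:chi},
\[
\Var R=\bigl(1+\chi^2(P_{\Gamma,\sigma}\|P_{C,\sigma})\bigr)^N-1\leq e^{5/8}-1<1.
\]
Let $\psi\in[0,1]$ be the probability, given the data, that the test answers $\Gamma$. Since $\Var\psi\leq1/4$, the Cauchy--Schwarz inequality shows that the error probability is
\[
\tfrac12\E[\psi+(1-\psi)R]=\tfrac12-\tfrac12\Cov(\psi,R)\geq\tfrac14.\qedhere
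\]
\end{proof}

Every curve with $M\geq2$ linearly independent segments is open and not contained in a line. Invertible affine maps preserve the number of segments, their independence, and the absence of self-intersections. Thus $\Gamma$ lies in the model of \cite{LK} whenever $C$ does.

\begin{rem}[Scope]
The following boundary cases lie outside the proof in \cite{LK}. We record them for completeness.

(a) For $M=1$, no competitor satisfying (1) exists within the model. The segment $[-v,v]$ has second moment $vv^T/3$, which determines it up to orientation.

(b) Part (2) also holds for $0<\sigma<1$. Reveal the times $\tau$ to the test. The hypotheses become Gaussians of covariance $\sigma^2I$, whose means are at a distance $D$ with $\E D^2=N\Delta\leq\sigma^6$. Their total variation distance is at most $D/(2\sigma)$, so the error probability is at least $\frac12(1-\E D/(2\sigma))\geq\frac14$.

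(c) The statement in \cite{LK} can also be read as allowing arbitrary open continuous curves, with no condition on speed. In that case a reparametrization suffices. Let $\phi_s$ interpolate linearly between $(0,0)$, $(s/3,s)$, $(2s/3,0)$, $(s,s)$ and $(1,1)$. It preserves Lebesgue measure, so $C\circ\phi_s$ has the same moments as $C$. Moreover, $C\circ\phi_s=C$ exactly when $C$ is constant on $[0,s]$, since equality forces $C(t)=C(t/3)$ there. Starting at the largest such $s$, which is less than $1$, this family replaces $\Gamma_s$ in the proof above.
\end{rem}

\section{Local Well-Posedness of Recovery from the Third Moment}
\label{sec:local}
We turn to the matching upper bound. Identify a PWL curve with its list of vertices, and write
\[
c_{i,t}=(1-t)c_{i-1}+tc_i,\qquad\ell_i=\|c_i-c_{i-1}\|,\qquad Z=\ell_1+\dots+\ell_M.
\]
The \emph{relaxed third moment} of \cite{LK} is $\mu_3(C,p)=\sum_ip_i\int_0^1c_{i,t}^{\otimes3}\,dt$, for $p\in\R^M$. It equals $m_3(C)$ when $p_i=\ell_i/Z$. We write $p^*$ for these weights at a curve $C^*$.

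\begin{thm}
\label{thm:local}
Let $M=d\geq4$. For almost every $C^*\in\R^{(M+1)\times d}$, the maps $C\mapsto m_3(C)$ and $C\mapsto\mu_3(C,p^*)$ have injective derivative at $C^*$, and the linear map $p\mapsto\mu_3(C^*,p)$ is injective.
\end{thm}

\begin{cor}
\label{cor:local}
Each such $C^*$ has a neighborhood $U$ on which $m_3$ is injective. For $\sigma\geq1$, the vertices of a curve known to lie in $U$ can be estimated from $N$ samples with mean squared error $O(\sigma^6/N)$, where the constant depends on $U$.
\end{cor}
\begin{proof}
On a small closed ball $U$ around $C^*$, the mean value inequality gives $\|C-\Gamma\|\leq K\|m_3(C)-m_3(\Gamma)\|$ for some $K$. Let $\widehat m_3$ be the sample average of $y^{\otimes3}-3\sigma^2\Sym(y\otimes I)$, where $\Sym$ averages over permutations of the indices. It is unbiased for $m_3(C)$, with mean squared error $O(\sigma^6/N)$. A minimizer $\widehat C$ of $\|m_3(\cdot)-\widehat m_3\|$ over $U$ satisfies $\|\widehat C-C\|\leq2K\|\widehat m_3-m_3(C)\|$.
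\end{proof}

\begin{rem}
Let $\Phi$ be one of the three maps in Theorem \ref{thm:local}, with base point $\theta^*$. For $\theta\neq\theta^*$ near $\theta^*$, the loss $L(\theta)=\|\Phi(\theta)-\Phi(\theta^*)\|^2$ satisfies
\[
\inner{\nabla L(\theta)}{\theta^*-\theta}=-2\|D\Phi(\theta^*)(\theta-\theta^*)\|^2+O(\|\theta-\theta^*\|^3)<0.
\]
This recovers the gradient inequalities of \cite[\S4]{LK} in which either $C$ or $p$ is held at its true value. Theorem 4.1 of \cite{LK} asserts both strict inequalities while $C$ and $p\in\R^M$ vary together. We do not prove that statement, and as printed it cannot hold: $\mu_3(\lambda C^*,\lambda^{-3}p^*)=\mu_3(C^*,p^*)$, so both gradients vanish along this path. Corollary \ref{cor:local} establishes the local uniqueness that is deduced from it there.
\end{rem}

To prove Theorem \ref{thm:local}, put $G=Zm_3$, $J_1=DG$, and $J_0=Z\,D_C\mu_3$, the last evaluated at $p_i=\ell_i/Z$. We pair symmetric tensors with cubic forms $H$ by $\inner{H}{x^{\otimes3}}=H(x)$. For vertex velocities $\delta=(\delta_0,\dots,\delta_M)$ and $\kappa\in\{0,1\}$, the product rule gives
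\begin{equation}
\label{eqn:J}
\inner{H}{J_\kappa\delta}=\sum_{i=1}^M\ell_i\int_0^1\Bigl(\inner{\nabla H(c_{i,t})}{\delta_{i,t}}+\kappa g_iH(c_{i,t})\Bigr)\,dt,
\end{equation}
where $\delta_{i,t}=(1-t)\delta_{i-1}+t\delta_i$ and $g_i=\inner{c_i-c_{i-1}}{\delta_i-\delta_{i-1}}/\ell_i^2$. We need one example, which is constructed in Appendix \ref{app:witness}.

\begin{prop}
\label{prop:witness}
For $M=d\geq4$, there is a PWL curve $C$ at which $J_0$, $J_1$ and $p\mapsto\mu_3(C,p)$ are all injective.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The three matrices in Proposition \ref{prop:witness} are real analytic on the set where all $\ell_i>0$, which is open, connected and of full measure. A real analytic function on a connected open set is either identically zero or nonzero almost everywhere \cite{Mit}. Applying this to maximal minors shows that all three matrices are injective almost everywhere.

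It remains to pass from $J_1$ to $Dm_3$. Suppose that $Dm_3(C)\delta=0$, and put $\lambda=DZ(C)\delta/Z$, so that $J_1\delta=\lambda G$. Since $G$ is homogeneous of degree four, $J_1C=4G$, and injectivity gives $\delta=\lambda C/4$. Since $Z$ is homogeneous of degree one, the definition of $\lambda$ now reads $\lambda=\lambda/4$. Hence $\delta=0$.
\end{proof}

\section{Conclusion and Future Work}
The affine images of a curve already contain the competitors that force order $\sigma^6$ samples, whatever the number of segments or the dimension. It would be useful to have an explicit value of $\Delta_0$ in Theorem \ref{thm:main}. The upper bound in Corollary \ref{cor:local} is local, and our arguments do not decide whether the first three moments determine a generic curve globally.

\appendix

\section{Proof of Proposition \ref{prop:match}}
\label{app:match}
We work in the linear span of $C$, letting all matrices act as the identity on its orthogonal complement. Since $C$ is mean zero, this is also its affine span. We may therefore assume that $C$ affinely spans $\R^d$, with $d\geq2$.

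We claim that the derivative $DF(I)$ in Lemma \ref{lem:derivative} maps onto the symmetric matrices. Let $Q$ be symmetric and orthogonal to its range, so that (\ref{eqn:derivative}) vanishes for all $B$. Taking $B=I$ gives $\E[X^TQX]=0$, because $u^Tu=1$. Now take $B=\sgn Q$. Then $QB=|Q|$ and $|u^TBu|\leq1$. Since $|X^TQX|\leq X^T|Q|X$, we get
\[
0=2\,\E\bigl[X^T|Q|X\bigr]+\E\bigl[(X^TQX)(u^TBu)\bigr]\geq\E\bigl[X^T|Q|X\bigr].
\]
Thus $|Q|X=0$ almost surely. As $C$ spans $\R^d$, this forces $Q=0$ and proves the claim.

By the implicit function theorem, the set $\{A:F(A)=F(I)\}$ is, near $I$, a manifold of dimension $d^2-d(d+1)/2\geq1$. Choose an injective continuous path $A_s$ in it with $A_0=I$, and put $\Gamma_s=C_{A_s}$. The vertices of $\Gamma_s$ and the times at which they are reached are continuous in $s$, so $\Gamma_s$ is continuous for the uniform norm.

If $\Gamma_s=C$, then $x\mapsto A_sx-b_{A_s}$ permutes the finitely many extreme points of the convex hull of $C$. For small $s$, this map is close to the identity, so it fixes each of them. They affinely span $\R^d$, so $A_s=I$ and $s=0$. Shortening the path and rescaling $s$ completes the proof.\qed

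\section{Proof of Proposition \ref{prop:chi}}
\label{app:chi}
Put $\ep=\sigma^{-2}\leq1$ and $\gamma=\mathcal N(0,\sigma^2I)$. The density of $\mathcal N(x,\sigma^2I)$ with respect to $\gamma$ is $e_x(y)=\exp(\ep\inner{x}{y}-\ep\|x\|^2/2)$. The Gaussian moment generating function gives $\int e_xe_{x'}\,d\gamma=e^{\ep\inner{x}{x'}}$. The density of $P_{C,\sigma}$ is $f_C=\int_0^1e_{C(t)}\,dt$, and $f_C\geq e^{-1/2}$ by Jensen's inequality, since $m_1(C)=0$.

Let $\delta=\Gamma-C$, and for $a,b,t,t'\in[0,1]$ put
\[
z_{ab}=\ep\inner{C(t)+a\delta(t)}{C(t')+b\delta(t')}.
\]
Expanding the square, we obtain
\begin{align*}
\chi^2(P_{\Gamma,\sigma}\|P_{C,\sigma})&\leq\sqrt e\int(f_\Gamma-f_C)^2\,d\gamma\\
&=\sqrt e\iint\bigl(e^{z_{11}}-e^{z_{10}}-e^{z_{01}}+e^{z_{00}}\bigr)\,dt\,dt'.
\end{align*}
With $z^k$ in place of $e^z$, the double integral equals $\ep^k\|m_k(\Gamma)-m_k(C)\|^2$, which is zero for $k=0,1,2$. We may therefore replace $e^z$ by $r(z)=e^z-1-z-z^2/2$. The integrand then equals $\int_0^1\!\int_0^1\partial_a\partial_b\,r(z_{ab})\,da\,db$.

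The unit ball is convex, so both vectors defining $z=z_{ab}$ have norm at most $1$. In particular $|z|\leq\ep\leq1$, which gives $|r'(z)|\leq\ep^2$ and $|r''(z)|\leq2\ep$. By the chain rule,
\begin{align*}
|\partial_a\partial_b\,r(z)|&\leq|r'(z)|\,|\partial_a\partial_bz|+|r''(z)|\,|\partial_az|\,|\partial_bz|\\
&\leq(\ep^2\cdot\ep+2\ep\cdot\ep^2)\,\|\delta(t)\|\,\|\delta(t')\|.
\end{align*}
Integrating and using the Cauchy--Schwarz inequality,
\[
\chi^2(P_{\Gamma,\sigma}\|P_{C,\sigma})\leq3\sqrt e\,\ep^3\Bigl(\int_0^1\|\delta(t)\|\,dt\Bigr)^2\leq5\sigma^{-6}\rho(C,\Gamma),
\]
as required.\qed

\section{Proof of Proposition \ref{prop:witness}}
\label{app:witness}
Let $C$ consist of two arms joined at the origin, with $2$ and $M-2\geq2$ segments. Make all $M$ segments mutually orthogonal. Give the $i$th segment of each arm, counted from the origin, the length $\eta^i$, where $\eta>0$ will be small. The outward segment vectors form a basis of $\R^d$, and we use coordinates in this basis.

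Reversing a segment does not change its term in (\ref{eqn:J}). When considering one arm, we may thus number its vertices outward as $c_0=0,c_1,\dots,c_n$, where $n\geq2$. Let $x_1,\dots,x_n$ be the coordinates belonging to this arm. At $c_{i,t}$ they equal $(1,\dots,1,t,0,\dots,0)$, with $t$ in position $i$, and the coordinates of the other arm vanish. By orthogonality, $g_i=x_i(\delta_i-\delta_{i-1})$. Suppose that $J_\kappa\delta=0$.

\emph{The joint does not move.} Let $z$ be a coordinate of the other arm, and take $H=zx_jx_k$ in (\ref{eqn:J}). On the other arm, $H$ and $\nabla H$ vanish. On this arm, $H=0$ and the integrand is $x_jx_k\,z(\delta_{i,t})$. The choices $H=zx_{n-1}x_n$ and $H=zx_n^2$ give
\[
\int_0^1t\,z(\delta_{n,t})\,dt=\int_0^1t^2z(\delta_{n,t})\,dt=0.
\]
Since $z(\delta_{n,t})$ is affine in $t$, it follows that $\int_0^1t\,z(\delta_{n,t})^2\,dt=0$, so $z(\delta_n)=z(\delta_{n-1})=0$. Taking $H=zx_i^2$ for $i=n-1,\dots,1$ in turn gives $z(\delta_{i-1})\int_0^1t^2(1-t)\,dt=0$. Hence $z(\delta_0)=0$. Exchanging the arms covers the remaining coordinates, so $\delta_0=0$.

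\emph{Neither arm moves.} Take $H=x_i^2z$, where $1\leq i\leq n$ and $z$ is now any of the $d$ coordinates. Only segments $i,\dots,n$ of this arm contribute to (\ref{eqn:J}). Divide the equation by $\eta^i$. This gives $nd$ linear equations in the $nd$ coordinates of $\delta_1,\dots,\delta_n$, with coefficients polynomial in $\eta$.

Consider this system at $\eta=0$, where only segment $i$ contributes. If $\delta_{i-1}=0$, the equation for $H=x_i^2z$ reads
\[
\frac14z(\delta_i)+(2+\kappa)\,x_i(\delta_i)\int_0^1t^2z(c_{i,t})\,dt=0.
\]
The choice $z=x_i$ gives $x_i(\delta_i)=0$, and the other choices then give $\delta_i=0$. By induction on $i$, the system is nonsingular at $\eta=0$. It is therefore nonsingular for all small $\eta>0$, on both arms and for both values of $\kappa$. Thus $J_0$ and $J_1$ are injective.

Finally, on each arm $\inner{x_i^3}{\mu_3(C,p)}=p_i/4+p_{i+1}+\dots+p_n$. These relations are triangular, so $p\mapsto\mu_3(C,p)$ is injective.\qed

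\end{document}
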